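# A short proof of global stabilization and κ-exponential tracking under persistent excitation for underactuated ships with non-diagonal inertia/damping matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give new proofs of the two theorems of Ma (arXiv:1111.1029) on underactuated ships with known non-diagonal inertia and damping matrices and no disturbances. The control laws are unchanged and the gains are arbitrary positive numbers. One differential inequality yields both global uniform asymptotic stabilization and global κ-exponential tracking of persistently exciting references whose velocities and their derivatives are bounded. Neither Barbalat's lemma nor linearization is used. We also show that persistent excitation is necessary for this tracking law to be κ-exponentially stable, which settles how the original hypothesis must be read.

## 1. Introduction

Point stabilization and trajectory tracking of underactuated ships were first studied with diagonal inertia and damping matrices; see, for example, [2,3]. Ma [1] treated the full state in the non-diagonal case, and related designs followed in [4,5], whose full texts we have not examined. The recent polar-coordinate designs [6,7] use different feedback laws under an additional hull condition, and [7] also needs a leader whose speed is bounded below.

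The difficulty in [1] is that the natural energy does not dissipate one coordinate, called $z$. Its convergence is obtained there by repeated use of Barbalat's lemma, with bounds on higher derivatives. For tracking, the argument is repeated on the linearized system, and a theorem from [8] supplies the exponential rate. That theorem needs convergence that is uniform in the initial time, which Barbalat's lemma alone does not give.

Another established method adds a cross term to the energy [9,10]. It has been used for unicycles with either reference velocity exciting [11], and for diagonal ships with exciting yaw rate [12]. The proof in [12] also uses a double integral of the excitation, a small-gain theorem and cascade theorems.

The aim of this note is to obtain both theorems of [1] from a cross term alone. The coordinates, controllers and energies are Ma's, and the idea of a cross term weighted by the excitation comes from the literature just cited. Our contribution is the choice of terms (12) and (19). Their cubic weights make every error absorbable at each instant, even where the excitation vanishes. The energy is then bounded directly in terms of the accumulated excitation, so uniformity needs no further machinery.

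Section 2 sets up both problems and proves two elementary lemmas. Sections 3 and 4 treat stabilization and tracking. Section 5, which is not needed for those proofs, shows that the tracking hypothesis cannot be weakened. Section 6 concludes.

**Notations:**

Fix $R>0$ and consider all solutions with $t_0\ge0$ and initial norm at most $R$. We write $A=O(B)$ if $\|A\|\le C_RB$. The constant may depend on $R$, the model, the controller and the reference, but not on $t_0$, $t\ge t_0$ or the solution. Differential relations hold almost everywhere.

For the state, or a part $\xi$ of it, we use three properties, each required for every $R$:

- **(S)** $\xi(t)=O(\|\xi(t_0)\|)$.
- **(U)** $\xi(t)\to0$ as $t-t_0\to\infty$, uniformly over these solutions.
- **(E)** $\xi(t)=O(\|\xi(t_0)\|e^{-\gamma(t-t_0)})$, with $\gamma>0$ independent of $R$.

Properties (S) and (U) give global uniform asymptotic stability (**GUAS**) in the standard sense [13, Definition 4.4]. We regard the unquantified exponential factor in the definition of GUAS in [1] as a misprint.

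Property (E) gives global κ-exponential stability (**GKES**), that is, $\|\xi(t)\|\le\rho(\|\xi(t_0)\|)e^{-\gamma(t-t_0)}$ with $\rho$ of class $\mathcal K$. Indeed, take $\rho(s)=sC(s)$, where $C$ is positive, continuous and nondecreasing, with $C(s)\ge C_{\lceil s\rceil}$ for $s>0$.

## 2. Problem formulation

The ship has position $(x,y)$, heading $\psi$, and surge, sway and yaw velocities $(u,v,r)$. Its inertia matrix $(m_{ij})$ is positive definite, and both it and the damping matrix $(d_{ij})$ may couple sway with yaw. The surge force and yaw moment can assign $\dot u$ and $\dot r$ freely, so the model is [1]

$$
\begin{aligned}
&\dot x=u\cos\psi-v\sin\psi,\qquad \dot y=u\sin\psi+v\cos\psi,\qquad \dot\psi=r,\\
&\dot u=\tau_1,\qquad \dot r=\tau_2,\qquad \dot v=-a\tau_2-br-cur-dv,
\end{aligned}\tag{1}
$$

where $a=m_{23}/m_{22}$, $b=d_{23}/m_{22}$, $c=m_{11}/m_{22}>0$ and $d=d_{22}/m_{22}>0$.

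The reference, marked by the subscript $d$, is a solution of (1) on $[0,\infty)$ with

$$u_d,\ \dot u_d,\ \ddot u_d,\ r_d,\ \dot r_d\in L_\infty. \tag{2}$$

The last equation of (1) shows that $v_d$ is bounded too. Point stabilization is the case of the zero reference, so one change of coordinates serves both problems.

Let $\psi_e,u_e,v_e,r_e$ be the differences between the actual and reference values, and put

$$x_e=(x-x_d)\cos\psi+(y-y_d)\sin\psi,\qquad y_e=-(x-x_d)\sin\psi+(y-y_d)\cos\psi .$$

Following [1], define

$$\bar v=v_e+ar_e+(b+cu_d)\psi_e,\qquad z=dy_e+\bar v,\qquad \bar u=dx_e+cu_e, \tag{3}$$

and let $\eta=(z,\psi_e,r_e,\bar u)$ and $\zeta=(dx_e,\bar v)$. The linear map (3) and its inverse have bounded coefficients. Hence $\|(\eta,\zeta)\|$ is equivalent to the norm of the original error, uniformly in time.

From (1),

$$
\begin{aligned}
\dot x_e&=u_e+ry_e+u_d(1-\cos\psi_e)-v_d\sin\psi_e,\\
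\dot y_e&=v_e-rx_e+u_d\sin\psi_e+v_d(1-\cos\psi_e),\\
\dot{\bar v}&=-dv_e-cu_er+c\dot u_d\psi_e .
\end{aligned}
$$

With the new inputs $\bar\tau_1=d\dot x_e+c(\tau_1-\dot u_d)$ and $\tau_{2e}=\tau_2-\dot r_d$, this gives

$$\dot z=g\psi_e-r\bar u,\qquad \dot\psi_e=r_e,\qquad \dot r_e=\tau_{2e},\qquad \dot{\bar u}=\bar\tau_1, \tag{4}$$

$$
\dot\zeta=\begin{bmatrix}-d/c&-r\\ r&-d\end{bmatrix}\zeta+
\begin{bmatrix}(d/c)\bar u+rz+du_d(1-\cos\psi_e)-dv_d\sin\psi_e\\ -r\bar u+dar_e+(db+dcu_d+c\dot u_d)\psi_e\end{bmatrix}, \tag{5}
$$

where $r=r_d+r_e$ and

$$g=c\dot u_d+d\int_0^1\big(u_d\cos(s\psi_e)+v_d\sin(s\psi_e)\big)\,\mathrm ds=c\dot u_d+du_d+O(|\psi_e|). \tag{6}$$

The function $g$ is globally bounded. It is the coefficient written $d\beta+c\dot u_d+0.5dv_d\psi_e+du_d$ in [1].

**Lemma 1.** Let $\dot\xi_2=A(t)\xi_2+O(\|\xi_1\|)$, where the transition matrix of $A$ from $s$ to $t\ge s$ is $O(e^{-\lambda(t-s)})$, with $\lambda>0$ independent of $R$. If $\xi_1$ satisfies (S), so does $(\xi_1,\xi_2)$. In that case each of (U), (E) and convergence to zero also passes from $\xi_1$ to $(\xi_1,\xi_2)$.

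**Proof.** For $t_0\le s\le t$, variation of constants gives

$$\xi_2(t)=O\Big(e^{-\lambda(t-s)}\|\xi_2(s)\|+\sup_{[s,t]}\|\xi_1\|\Big).$$

Take $s=t_0$ to obtain (S), and then $s=(t_0+t)/2$ for the other claims. The rate in (E) becomes $\min\{\lambda,\gamma\}/2$. □

**Remark 1.** The symmetric part of the matrix in (5) is $-\operatorname{diag}(d/c,d)$, so its transition matrix has norm at most $e^{-\lambda(t-s)}$ with $\lambda=\min\{d/c,d\}$. If $\eta$ satisfies (S), the forcing in (5) is $O(\|\eta\|)$. Lemma 1 therefore reduces both problems to (4).

The next lemma handles the undamped coordinate $z$.

**Lemma 2.** Let $V=k_1z^2+\|q\|^2$ satisfy $\dot V\le-k\|q\|^2$, where $k_1,k>0$, and let $\dot z=O(\|q\|)$. Suppose that scalar functions $\sigma\ge0$ and $h$ satisfy

$$\sigma=O(1),\qquad h=O(\sigma\sqrt V),\qquad \dot h=-k_1\sigma^2z+O(\sigma\|q\|), \tag{7}$$

with $z,q,h$ locally absolutely continuous and $\sigma$ continuous. Then

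$$V(t)\le3V(t_0)\exp\Big(-\gamma\int_{t_0}^t\sigma^2\,\mathrm ds\Big), \tag{8}$$

where $\gamma>0$ depends only on $k_1$, $k$ and the implied constants.

**Proof.** Since $k_1z^2=V-\|q\|^2$, Young's inequality gives a constant $C>0$ such that $|zh|\le CV$ and

$$\frac{\mathrm d}{\mathrm dt}(zh)=-\sigma^2V+\sigma^2\|q\|^2+O(\sigma\sqrt V\|q\|)\le-\tfrac12\sigma^2V+C\|q\|^2 .$$

Put $W=NV+zh$ with $N=\max\{2C,C/k\}$. Then

$$\tfrac12NV\le W\le\tfrac32NV,\qquad \dot W\le-\tfrac12\sigma^2V\le-\frac{\sigma^2}{3N}W .$$

Integration gives (8) with $\gamma=1/(3N)$. □

## 3. Point stabilization

Here the reference is zero, so $g=0$, $\psi_e=\psi$ and $r_e=r$.

**Theorem 1.** Let $k_1,\dots,k_4>0$, and let $f$ be smooth and vanish exactly at $0$. The feedback

$$\bar\tau_1=k_1zr-k_2\bar u,\qquad \tau_2=-k_3\psi-k_4r+f(z)\cos t \tag{9}$$

makes both (4) and the full system (4)–(5) GUAS.

**Proof.** Take $q=\bar u$ and $V=k_1z^2+\bar u^2$, so that

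$$\dot V=-2k_2\bar u^2. \tag{10}$$

Thus $(z,\bar u)$ satisfies (S). The pair $(\psi,r)$ obeys a Hurwitz linear system driven by $f(z)\cos t=O(|z|)$. Hence solutions exist for all $t\ge t_0$, and $\eta$ satisfies (S) by Lemma 1. In particular, $\dot z=-r\bar u=O(|\bar u|)$.

Set

$$\phi=r\cos t+k_3\psi\sin t-\tfrac14f(z)\sin2t,\qquad \theta=(k_3-1)\sin t-k_4\cos t .$$

Since $\cos^2t-\frac12\cos2t=\frac12$, the law (9) gives

$$\dot\phi=\tfrac12f(z)+\theta r+O(|\bar u|),\qquad 
\frac{\mathrm d}{\mathrm dt}(\theta\bar u-k_1z\phi)=-\tfrac12k_1f(z)z+O(|\bar u|). \tag{11}$$

In the second identity the two terms $k_1\theta zr$ cancel. The derivative of $f(z)^3$ is $O(f(z)^2|\bar u|)$, so (7) holds with

$$h=2f(z)^3(\theta\bar u-k_1z\phi),\qquad \sigma=f(z)^2. \tag{12}$$

Let $L$ bound $V(t_0)$ for the solutions considered, and let $0<\varepsilon<L$. On the compact set $\varepsilon\le V\le L$ in the $(z,\bar u)$-plane, $f(z)^4+\bar u^2$ has a minimum $\delta>0$. If $V(t)\ge\varepsilon$, the solution lies in this set throughout $[t_0,t]$. By (8) and (10),

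$$\delta(t-t_0)\le\int_{t_0}^t\big(f(z)^4+\bar u^2\big)\,\mathrm ds\le\frac1\gamma\ln\frac{3L}{\varepsilon}+\frac L{2k_2}.$$

This bounds $t-t_0$ independently of $t_0$ and of the solution, so $(z,\bar u)$ satisfies (U). Lemma 1 extends (U) first to $\eta$ and then to $(\eta,\zeta)$. □

**Remark 2.** This closed loop is periodic, so the Krasovskii–LaSalle principle offers another route to Theorem 1. That route is not available for a general reference, whereas Lemma 2 applies unchanged.

## 4. Trajectory tracking

Call the reference *persistently exciting* (PE) if there are $T,\mu>0$ such that

$$\int_t^{t+T}(|u_d|+|r_d|)\,\mathrm ds\ge\mu\qquad\text{for all }t\ge0. \tag{13}$$

Besides (2), the hypothesis in [1] is $\lim_{t\to\infty}(|u_d|+|r_d|)\ne0$. A nonzero limit, or just a positive lower limit, implies (13). The hypothesis could also be read as "does not tend to zero". We prove convergence under that reading as well, and Section 5 shows that GKES can then fail.

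**Theorem 2.** Assume (2), let $k_1,\dots,k_4>0$, and apply the feedback

$$
\begin{aligned}
r_{ed}&=-k_1gz-k_2\psi_e,\\
\bar\tau_1&=k_1zr-k_3\bar u,\\
\tau_{2e}&=\dot r_{ed}-\psi_e-k_4(r_e-r_{ed}).
\end{aligned}\tag{14}
$$

(i) If the reference is PE, then both (4) and the full system (4)–(5) are GKES.

(ii) If $|u_d|+|r_d|$ merely does not tend to zero, then both systems are uniformly stable and all their solutions tend to zero.

**Proof.** With $w=r_e-r_{ed}$, the closed loop is

$$
\begin{aligned}
\dot z&=g\psi_e-r\bar u,&\qquad \dot\psi_e&=r_e=-k_1gz-k_2\psi_e+w,\\
\dot w&=-\psi_e-k_4w,&\qquad \dot{\bar u}&=k_1rz-k_3\bar u .
\end{aligned}\tag{15}
$$

Take $q=(\psi_e,w,\bar u)$ and $V=k_1z^2+\|q\|^2$. Because $g$ is globally bounded, $V$ lies between two fixed positive multiples of $\|\eta\|^2$. Moreover,

$$\dot V=-2k_2\psi_e^2-2k_4w^2-2k_3\bar u^2. \tag{16}$$

Hence solutions exist for all $t\ge t_0$, $\eta$ satisfies (S), and $\dot z=O(\|q\|)$.

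By (6) and (15), $\dot\psi_e+k_1c\dot u_dz=-k_1du_dz+O(\|q\|)$. Therefore

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\Big(u_d^3\psi_e+\frac{k_1c}4u_d^4z\Big)
&=u_d^3(\dot\psi_e+k_1c\dot u_dz)+3u_d^2\dot u_d\psi_e+\frac{k_1c}4u_d^4\dot z\\
&=-k_1du_d^4z+O(u_d^2\|q\|).
\end{aligned}\tag{17}
$$

Next, $p=k_1z\psi_e-\bar u$ is $O(\|q\|)$, and

$$\dot p=k_1z(r_e-r)+k_1\dot z\psi_e+k_3\bar u=-k_1r_dz+O(\|q\|).$$

Therefore

$$\frac{\mathrm d}{\mathrm dt}(r_d^3p)=-k_1r_d^4z+O(r_d^2\|q\|). \tag{18}$$

Adding (17) and (18) shows that (7) holds with

$$h=u_d^3\psi_e+\frac{k_1c}4u_d^4z+r_d^3p,\qquad \sigma=\sqrt{du_d^4+r_d^4}. \tag{19}$$

Lemma 2 now gives, with no assumption on the excitation,

$$V(t)\le3V(t_0)\exp\Big(-\gamma\int_{t_0}^t(du_d^4+r_d^4)\,\mathrm ds\Big). \tag{20}$$

Here $\gamma$ depends on the solution only through an upper bound $L$ for $V(t_0)$.

In case (ii), the Lipschitz function $|u_d|+|r_d|$ exceeds a positive constant on infinitely many disjoint intervals of a fixed length. The integral in (20) diverges, so $\eta\to0$.

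In case (i), Hölder's inequality and (13) bound the integral of $\sigma^2$ over every interval of length $T$ below by one positive constant. Thus (20) gives $C_L\ge1$ and $\gamma_L>0$ with

$$V(t)\le C_LV(t_0)e^{-\gamma_L(t-t_0)}\qquad\text{whenever }V(t_0)\le L. \tag{21}$$

To remove the dependence of the rate on $L$, choose $T_L\ge0$ with $C_LLe^{-\gamma_LT_L}\le1$. Then $V(t_0+T_L)\le1$, and (21) restarted at that time with $L=1$ gives

$$V(t)\le C_1e^{\gamma_1T_L}V(t_0)e^{-\gamma_1(t-t_0)}$$

for $t\ge t_0+T_L$. The same bound holds for earlier $t$ because $V$ is nonincreasing. So $\eta$ satisfies (E) with rate $\gamma_1/2$.

In both cases Remark 1 carries the conclusion to the full system. □

**Remark 3.** The derivatives of the weights $u_d^3$ and $r_d^3$ are $O(\sigma)$, which is exactly what Young's inequality can absorb in Lemma 2. This is why no averaging of the excitation enters the Lyapunov function, and why straight and turning references need no separate treatment.

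## 5. Sharpness of the excitation condition

Among references satisfying (2), Theorem 2(i) covers every one for which its conclusion is true.

**Proposition 1.** If (2) holds and the reference is not PE, then (4) under (14) is not GUAS, and hence not GKES.

**Proof.** Fix any $T>0$. There are intervals $[t_n,t_n+T]$ over which the integral of $|u_d|+|r_d|$ tends to zero. Since $u_d$ and $r_d$ are Lipschitz, they tend to zero uniformly on these intervals. So does $\dot u_d$, because $\ddot u_d$ is bounded.

Consequently the vector field of (15) at the point $(z,q)=(1,0)$ tends to zero uniformly on these intervals. This field is Lipschitz on the invariant set $V\le k_1$, uniformly in time. By Gronwall's inequality, the solutions starting from $(1,0)$ at the times $t_n$ satisfy $z(t_n+T)\to1$. As $T$ is arbitrary, (U) fails. □

**Example.** Under the hypothesis of Theorem 2(ii), an exponential bound can fail even for the single initial time $t_0=0$. Take $u_d=0$. Let $r_d$ be a translate of one smooth bump of height $1$ on each interval $[n!,n!+1]$, $n\ge2$, and zero elsewhere. Between bumps, every point with $q=0$ is an equilibrium of (15).

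By (16), $\dot V\ge-KV$ with $K=2\max\{k_2,k_3,k_4\}$. Consider a solution that rests at such an equilibrium during $[n!+1,(n+1)!]$, with $V=e^{-K(n!+1)}$. It extends back to time $0$ with $V(0)\le1$. A bound $V(t)\le Ce^{-\gamma t}$ for all solutions with $V(0)\le1$ would force

$$\gamma\,(n+1)!\le\ln C+K(n!+1),$$

which is false for large $n$.

## 6. Conclusion

Both control laws of [1] have been analysed, for all positive gains, with one cross-term lemma and variation of constants. For references satisfying (2), the tracking law is GKES exactly when the reference is PE, and it still gives convergence whenever $|u_d|+|r_d|$ does not tend to zero. As in [1], the model is assumed to be known exactly and free of disturbances.
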